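\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\vol}{Vol}
\DeclareMathOperator{\surf}{Surf}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\KL}{KL}

\title{\bf Bayes estimators of a normal mean beat the MLE on most of every high dimensional isotropic convex body, except in one window of sample sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that the mean $\theta$ of $n$ independent $N(\theta,I_d)$ observations lies in a convex body $K$, and take squared error loss. We bound the proportion of the volume of $K$ on which the restricted MLE is at least as good as the Bayes estimator for the uniform prior. If $K$ is isotropic and $d\to\infty$, this proportion tends to zero whenever $n/n_*$ tends to zero or to infinity, where $n_*$ is the squared ratio of surface area to volume. The exception cannot be removed: for every convex body, the proportion exceeds a positive universal constant when $n$ is a certain universal multiple of $n_*$. The main step is a risk comparison that holds for every log-concave prior with a well-conditioned covariance matrix, against the MLE over any closed set containing the support of the prior. As an application, in the white noise model on a Besov body $B^\beta_{p,\infty}$, the Bayes estimator for the uniform prior improves on the MLE by a fixed factor at prior-almost every parameter, for all large $n$.
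\end{abstract}

\section{Introduction}

We show that, with normal errors, the Bayes estimator is superior to the MLE on most of any well-conditioned high dimensional convex parameter space, apart from one window of sample sizes, which we locate.

The question comes from \citet{BO}, who compared estimators by the volume of the region in which each has the smaller risk. They found that in a multinomial model with many cells the MLE is preferable on only a small part of the simplex, even in large samples. They proved this for Dirichlet priors with small parameters and observed it by simulation for the uniform prior. In their problem both estimators are linear, and the comparison reduces to the volume of the intersection of a ball with a simplex. It is natural to ask whether high dimension and convexity are enough, without such formulas.

Let the observations be $N(\theta,I_d)$, with $\theta$ in a convex body $K\subset\rr^d$. The MLE $\hat\theta$ is the point of $K$ nearest to the sample mean. Let $\delta_B$ be the posterior mean under the uniform prior, let $R$ denote risk under squared error loss, and put
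\begin{equation}\label{eq:alpha}
\alpha=\frac{\vol\{\theta\in K: R(\hat\theta,\theta)\le R(\delta_B,\theta)\}}{\vol(K)},
\qquad
\rho=\frac{\surf(K)}{\sqrt n\,\vol(K)}=\sqrt{\frac{n_*}{n}}.
\end{equation}
We prove that, for every convex body and a universal $c_1>0$,
\begin{equation}\label{eq:intro1}
\alpha\le25\rho,\qquad\text{and}\qquad \alpha\ge c_1\rho\ \text{ if }\rho\le c_1 .
\end{equation}
If $K$ is \emph{isotropic}, meaning that its uniform distribution has covariance $s^2I$ for some $s$, then also, with a universal $c>0$,
\begin{equation}\label{eq:intro2}
\alpha\le3e^{-c\rho}\ \text{ if } ns^2\ge1,\qquad \alpha\le3e^{-c\sqrt d}\ \text{ if } ns^2\le1 .
\end{equation}
Thus in high dimensions the MLE can hold an appreciable part of $K$ only when $n$ is of the order of $n_*$, and for some such $n$ it always does. A body whose symmetry group acts irreducibly is isotropic. Examples, each taken in its affine hull, are the simplex, the $\ell_p$ balls, and the sets of correlation matrices, doubly stochastic matrices and quantum density matrices.

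The bounds \eqref{eq:intro2} come from a theorem that also measures the improvement. Take any isotropic log-concave prior, and the MLE over any closed set, convex or not, that contains its support. Write the Bayes risk as $(d-J)/n$. Then
\[
R(\delta_B,\theta)<(1-cJ/d)\,R(\hat\theta,\theta)
\]
outside a set of prior probability at most $3\exp(-c\min\{J,\sqrt d\})$. When $ns^2$ is bounded, $J/d$ is bounded below, so the MLE loses a fixed fraction of its risk on nearly all of the parameter space. Throughout, isotropy may be relaxed to a bound on the condition number of the covariance matrix.

The closest earlier result is that of \citet{Hartigan}: on every convex set, $\delta_B$ is everywhere at least as good as the sample mean. The case of a half-line is due to \citet{Katz}. The restricted MLE is a harder competitor, because it also uses the constraint, and \eqref{eq:intro1} shows that Hartigan's conclusion fails against it on every convex body once $n$ is large. Bayes estimators that dominate the restricted MLE are known for special sets, such as sufficiently small balls \citep{MP}. For a general convex set, \citet{Chatterjee} proved that no estimator improves on the MLE at every point by more than a universal factor. The posterior mean is itself a penalized least squares estimator \citep{Gribonval}; our theorem shows that a correct hard constraint cannot take the place of that penalty. We know of no earlier bound on $\alpha$ for general convex bodies.

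Section \ref{sec:model} describes the model and states the known results that we use. Section \ref{sec:prior} proves the theorem on log-concave priors. The idea is that the MLE moves the sample mean by a shorter distance than the Bayes estimator does. To make the difference a fixed fraction of that distance, we prove an inequality between entropy and Fisher information (Lemma \ref{lem:growth}). Section \ref{sec:volume} proves \eqref{eq:intro1} and \eqref{eq:intro2}, with examples on their sharpness. Section \ref{sec:nonpar} gives the nonparametric application, and Section \ref{sec:final} contains some remarks.

\section{The normal model with a log-concave prior}\label{sec:model}

By sufficiency we observe $X\sim N(\theta,tI_d)$, where $t=1/n$. We allow $n$ to be any positive number. The prior $\pi$ has a log-concave density, also written $\pi$. The parameter space $\Theta$ is a closed set containing the support of $\pi$, and $\hat\theta$ is a measurable choice of a point of $\Theta$ nearest to $X$. The Bayes estimator is $\delta_B=E(\theta\mid X)$. Put
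\[
R(\delta,\theta)=E_\theta|\delta-\theta|^2,\qquad D(\theta)=R(\hat\theta,\theta)-R(\delta_B,\theta).
\]
For $\theta\in\Theta$ we have $|\hat\theta-\theta|\le2|X-\theta|$, so $R(\hat\theta,\theta)\le4td$.

Let $s^2$ be the smallest eigenvalue of the covariance matrix of $\pi$. Call $\pi$ \emph{$\kappa$-regular} if it satisfies the Poincar\'e inequality
\[
\var_\pi f\le\kappa s^2E_\pi|\nabla f|^2\quad\text{for all locally Lipschitz } f.
\]
Then $\kappa\ge1$, and the covariance matrix is at most $\kappa s^2I$. The Kannan--Lov\'asz--Simonovits conjecture was proved by \citet[Theorem 1.1]{BKL}, using a criterion of Song and Zhang. It says that every log-concave $\pi$ is $\kappa$-regular with $\kappa$ a universal multiple of the condition number of its covariance matrix. This is our only use of that theorem: it makes constants that depend on $\kappa$ universal in the isotropic case.

We consider all sample sizes together. Let $(X_r)_{r\ge0}$ be a Brownian motion started at $X_0=\theta\sim\pi$, so that $X=X_t$. Write $\gamma_r$ for the $N(0,rI)$ density and $p_r=\pi*\gamma_r=e^{-V_r}$ for the density of $X_r$, with $p_0=\pi$. Let $m_r(x)$ and $\Gamma_r(x)$ be the mean and covariance of $\theta$ given $X_r=x$, and abbreviate $E\Gamma_r(X_r)$ to $E\Gamma_r$. Define
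\[
S_r(x)=\frac{x-m_r(x)}{\sqrt r}=\sqrt r\,\nabla V_r(x),\qquad
J(r)=E|S_r(X_r)|^2=d-\frac{\tr E\Gamma_r}{r}.
\]
The Bayes risk is $t(d-J(t))$. Comparison with the estimator that shrinks $X$ toward the prior mean by the factor $\kappa s^2/(\kappa s^2+t)$ gives
\begin{equation}\label{eq:Jlower}
\frac{d}{1+\kappa ns^2}\le J(t)\le d .
\end{equation}
Below, $Z$ is a standard normal vector, and $G$ is a standard normal variable with density $\varphi$ and distribution function $\Phi$. We use the following known facts.

\medskip\noindent(a) For $0\le r<t$, the conditional law of $X_r$ given $X_t=y$ has mean $\mu_y=y-(t-r)\nabla V_t(y)$. By \citet{BL}, this law and all its exponential tilts have covariance at most $(t-r)I$. Hence
\begin{equation}\label{eq:subg}
E\big(e^{\ip{a}{X_r-\mu_y}}\mid X_t=y\big)\le e^{(t-r)|a|^2/2}\qquad(a\in\rr^d).
\end{equation}
Also $0\le\nabla m_t=\Gamma_t/t\le I$ and $0\le\nabla^2V_t\le I/t$.

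\medskip\noindent(b) The Fisher information $J(t)/t=E\tr\nabla^2V_t(X_t)$ has derivative $-E\tr[(\nabla^2V_t(X_t))^2]$; see \citet{Villani}. Thus $J(t)/t$ is nonincreasing and, by (a), $J(t)$ is nondecreasing. If $h$ denotes differential entropy, de Bruijn's identity gives
\begin{equation}\label{eq:H}
H(t):=h(X_t)-h(\theta)=\int_0^t\frac{J(r)}{2r}\,dr\ \ge\ \frac{J(t)}2 .
\end{equation}

\noindent(c) If $\pi$ is $\kappa$-regular, then $\var E(f(\theta)\mid X_t)\le\frac{\kappa s^2}{\kappa s^2+t}\var f(\theta)$ for every $f\in L^2(\pi)$ \citep[Theorem 1.1]{KO}. For linear $f$ this yields
\begin{equation}\label{eq:KO}
E\Gamma_t\ge\frac{s^2}{\kappa s^2+t}\,tI,\qquad E|m_t(X_t)-E\theta|^2\le\frac{\kappa^2s^4d}{t}.
\end{equation}

\noindent(d) For a probability measure $\mu$, the infimum of $E[V_t(y)-V_t(x)-\ip{\nabla V_t(x)}{y-x}]$ over couplings of $x\sim p_t$ and $y\sim\mu$ is at most the Kullback--Leibler divergence $\KL(\mu\,|\,p_t)$. This is due to \citet{BoL}; see \citet[Proposition 1]{CE}.

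\medskip
We also use the entropy inequality $E_QF\le\KL(Q\,|\,P)+\log E_Pe^F$, and Pr\'ekopa's theorem that marginals of log-concave functions are log-concave.

\section{The prior probability of the region favoring the Bayes estimator}\label{sec:prior}

For a set $A$ of parameters with $\pi(A)=e^{-k}>0$, write $E_A$ and $\|\cdot\|_A$ for expectation and $L^2$ norm conditional on $\theta\in A$. We shall show that $E_AD$ is large unless $k$ is large, and then take for $A$ the set on which $D$ is small.

Write $\hat\theta-\delta_B=wu$, where $w\ge0$ and the unit vector $u$ are functions of $X$, and put $\xi=\ip{\theta-\delta_B}{u}$. The difference of the two losses is $w^2-2w\xi$. Therefore
\begin{equation}\label{eq:basic}
E_AD\ge\tfrac12\|w\|_A^2-2\|\xi\|_A^2 .
\end{equation}

\subsection{The distance between the two estimators}

\begin{lemma}\label{lem:cond}
(i) If $\KL(\mu\,|\,p_r)\le k$, then $\big|\,\|S_r\|_{L^2(\mu)}-\sqrt{J(r)}\,\big|\le\sqrt{2k}$.

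(ii) If $\pi(A)=e^{-k}$ and $0<r\le t$, then $\|\ip{\theta-m_r(X_r)}{u}\|_A^2\le r(4k+2)$.
\end{lemma}

\begin{proof}
(i) Since $V_r$ is convex with a $(1/r)$-Lipschitz gradient, the cost in (d) is at least $\frac r2|\nabla V_r(x)-\nabla V_r(y)|^2=\frac12|S_r(x)-S_r(y)|^2$. Apply the triangle inequality in $L^2$.

(ii) Let $Y$ be the inner product in question. Given $(X_r,X_t)$, the vector $u$ is fixed and $\theta$ has its posterior law given $X_r$. So $Ee^{aY}\le e^{ra^2/2}$ for real $a$, by \eqref{eq:subg}. Averaging over $a\sim N(0,1/(2r))$ gives $Ee^{Y^2/(4r)}\le\sqrt2$. By Jensen's inequality, $E_AY^2/(4r)\le k+\log\sqrt2$.
\end{proof}

The next proof transports $X$ back to the support of the prior along the heat flow, as in \citet{OV}. The velocity of this flow is half of the Bayes correction per unit of variance. The same factor underlies half-denoising; see \citet{BB}.

\begin{lemma}\label{lem:gap}
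Let $g=\sqrt{J(t)}-\int_0^1\sqrt{J(tv^2)}\,dv$, which is nonnegative by (b). For every log-concave prior,
\[
\pi\{D\le tg^2/8\}\le2e^{-g^2/96}.
\]
\end{lemma}

\begin{proof}
For $0<r\le t$ define $Y_r$ by $dY_r/dr=\frac12\nabla V_r(Y_r)$ and $Y_t=X$. The vector field is smooth, and it is uniformly Lipschitz for $r$ bounded away from $0$. The heat equation reads $\partial_rp_r+\operatorname{div}(\frac12p_r\nabla V_r)=0$, so $Y_r$ has density $p_r$. Conditionally on $\theta\in A$, its density is at most $e^kp_r$. Hence $\|S_r(Y_r)\|_A\le\sqrt{J(r)}+\sqrt{2k}$, by Lemma \ref{lem:cond}(i).

The point $m_\varepsilon(Y_\varepsilon)$ lies in the support of $\pi$, which is convex, and therefore in $\Theta$. Consequently
\[
|X-\hat\theta|\le\int_\varepsilon^t|S_r(Y_r)|\frac{dr}{2\sqrt r}+\sqrt\varepsilon\,|S_\varepsilon(Y_\varepsilon)| .
\]
Take norms, let $\varepsilon\to0$ and substitute $r=tv^2$. This gives
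\[
\|X-\hat\theta\|_A\le\sqrt t\,\big(\sqrt{J(t)}-g+\sqrt{2k}\big).
\]
Lemma \ref{lem:cond}(i) also gives $\|X-\delta_B\|_A\ge\sqrt t\,(\sqrt{J(t)}-\sqrt{2k})$. It follows that
\[
\|w\|_A^2\ge t\,(g-2\sqrt{2k})_+^2\ge t\,(g^2/2-8k).
\]
By \eqref{eq:basic} and Lemma \ref{lem:cond}(ii), $E_AD\ge t(g^2/4-12k-4)$. If $A=\{D\le tg^2/8\}$ has positive probability, this forces $k\ge g^2/96-1/3$.
\end{proof}

\subsection{The growth of $J$}

Lemma \ref{lem:gap} gives nothing if $J$ is almost constant over a long range of sample sizes. We now exclude this possibility. For $r\ge0$ let
\[
\Psi_r(z)=-\log\int\sqrt{p_r(x)p_r(x+z)}\,dx .
\]
This function vanishes at $0$, and it is convex by Pr\'ekopa's theorem. For $r>0$,
\begin{equation}\label{eq:Psi}
0\le\Psi_r\le\Psi_0,\qquad\Psi_r(z)\le\frac{|z|^2}{8r}.
\end{equation}
The first pair of inequalities follows from the Cauchy--Schwarz inequality. The last follows from $\frac12[V_r(x-z/2)+V_r(x+z/2)]\le V_r(x)+|z|^2/(8r)$.

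\begin{lemma}\label{lem:affinity}
For every $r>0$, $J(r)\le30\,E\Psi_r(\sqrt rZ)$.
\end{lemma}

\begin{proof}
Let $P$ be the law of $(X_r,X_{2r})$, with density $p_r(x)\gamma_r(y-x)$. Let $Q$ be the probability measure with density
\[
e^k\sqrt{p_r(x)p_r(y)}\,\gamma_r(y-x),\qquad\text{where } k=-\log Ee^{-\Psi_r(\sqrt rZ)}\le E\Psi_r(\sqrt rZ).
\]
The measure $Q$ is symmetric in $x$ and $y$. It has exponential tails, and $V_r$ grows at most quadratically. Hence $\KL(Q\,|\,P)=k+\frac12E_Q[V_r(x)-V_r(y)]=k$.

Write $S=S_{2r}$ and $M^2=E_Q|S(x)|^2=E_Q|S(y)|^2$, and put
\[
U_1=\ip{S(x)}{x-y},\qquad U_2=\ip{S(y)}{y-x}-\sqrt{r/2}\,|S(y)|^2 .
\]
For real $a$, conditioning on $x$ gives $E_P\exp(aU_1-\frac12a^2r|S(x)|^2)=1$. Conditioning on $y$ and using \eqref{eq:subg} gives $E_P\exp(aU_2-\frac12a^2r|S(y)|^2)\le1$. The entropy inequality, optimized over $a$, shows that $|E_QU_i|\le M\sqrt{2rk}$ for $i=1,2$.

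By symmetry, $E_Q(U_1-U_2)=\sqrt{r/2}\,M^2$. Therefore $M\le4\sqrt k$. Lemma \ref{lem:cond}(i), applied to the second marginal of $Q$, now gives $\sqrt{J(2r)}\le(4+\sqrt2)\sqrt k$. Finally, $J(r)\le J(2r)$.
\end{proof}

\begin{lemma}\label{lem:replica}
Let $\theta'$ be a draw from the posterior given $X_t$, conditionally independent of $\theta$, and put $\zeta=\theta'-\theta$. Then $E\Psi_0(\zeta)\le H(t)$.
\end{lemma}

\begin{proof}
Compare the law of $(\theta,X_t,\theta')$ with the law under which $\theta\sim\pi$, $X_t-\theta\sim\gamma_t$ and $\theta'-X_t\sim\gamma_t$ are independent. The likelihood ratio is $\pi(\theta')/p_t(X_t)$, so the divergence equals $H(t)$. Under the second law, $\theta$ and $\zeta$ are independent. Let $f_z$ be the true conditional density of $\theta$ given $\zeta=z$. The chain rule gives $E\KL(f_\zeta\,|\,\pi)\le H(t)$.

The conditional density of $\theta'$ given $\zeta=z$ is $f_z(\cdot-z)$. It satisfies the same bound, since $\theta$ and $\theta'$ are exchangeable. By Jensen's inequality,
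\[
\Psi_0(z)\le\int f_z(x)\log\frac{f_z(x)}{\sqrt{\pi(x)\pi(x+z)}}\,dx
=\tfrac12\KL(f_z\,|\,\pi)+\tfrac12\KL(f_z(\cdot-z)\,|\,\pi).
\]
Now average over $z=\zeta$.
\end{proof}

Lemma \ref{lem:replica} controls $\Psi_0$ at the displacement $\zeta$, whereas Lemma \ref{lem:affinity} needs a normal displacement. We extract one by damping the higher terms of a Hermite expansion, a device familiar from Pisier's estimate of the $K$-convexity constant \citep{Pisier}. For an earlier bound on the entropy of a log-concave law by way of the heat flow and a Poincar\'e inequality, see \citet{BN}.

\begin{lemma}\label{lem:growth}
Suppose that $E\Gamma_t\ge btI$, where $0<b\le1$, and put $\ell=\log(135^3/b^4)$. Then
\[
H(t)\le\ell J(t),\qquad\text{and}\qquad J(r)\le45\,\ell\Big(\frac r{b^4t}\Big)^{1/3}J(t)\quad\text{for }0<r\le t.
\]
\end{lemma}

\begin{proof}
Rescale so that $t=1$, and write $X_1=\theta+Z$, $H=H(1)$ and $B=E\Gamma_1$. Then $E(\zeta\mid Z)=F(Z)$, where
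\begin{equation}\label{eq:F}
F(z)=\int[m_1(y+z)-y]\,\pi(dy)=z-\int S_1(y+z)\,\pi(dy).
\end{equation}
We have $EF(Z)=0$ and $E\nabla F(Z)=B$. Thus $F(z)=Bz+N(z)$, where the Hermite expansion of $N$ has only terms of degree at least two. The second expression in \eqref{eq:F}, with \eqref{eq:H}, shows that $E|N(Z)|^2\le J(1)\le2H$.

For $0<\varepsilon<1$ put $N_\varepsilon(z)=EN(\varepsilon z+\sqrt{1-\varepsilon^2}Z)$. This operation multiplies the terms of degree $j$ by $\varepsilon^j$, so $E|N_\varepsilon(Z)|^2\le2\varepsilon^4H$. Two applications of Jensen's inequality, followed by \eqref{eq:Psi} and Lemma \ref{lem:replica}, give
\[
E\Psi_r(\varepsilon BZ+N_\varepsilon(Z))\le E\Psi_r(F(Z))\le E\Psi_r(\zeta)\le H .
\]

Let $0<\lambda\le1/2$, and choose $\varepsilon=b\sqrt\lambda$ and $r=(\lambda\varepsilon b)^2=\lambda^3b^4$. Write
\[
\lambda\varepsilon BZ=\lambda\big(\varepsilon BZ+N_\varepsilon(Z)\big)+(1-\lambda)\Big(-\frac{\lambda}{1-\lambda}N_\varepsilon(Z)\Big).
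\]
By convexity and \eqref{eq:Psi},
\[
E\Psi_r(\lambda\varepsilon BZ)\le\lambda H+\frac{2\lambda^2\varepsilon^4H}{8r(1-\lambda)}\le\frac32\lambda H .
\]
Since $B\ge bI$, the vector $\lambda\varepsilon BZ$ is distributed as $\sqrt rZ$ plus an independent centered normal vector. So $E\Psi_r(\sqrt rZ)\le\frac32\lambda H$ as well. Lemma \ref{lem:affinity} now yields
\begin{equation}\label{eq:power}
J(r)\le45\,(r/b^4)^{1/3}H
\end{equation}
for $r\le b^4/8$. For $b^4/8\le r\le1$ the same bound follows from $J(r)\le J(1)\le2H$.

Put $r_0=b^4/135^3$. Inserting \eqref{eq:power} into \eqref{eq:H} gives $H(r_0)\le H/2$. Therefore
\[
H\le2\,[H-H(r_0)]=\int_{r_0}^1J(r)\frac{dr}r\le\ell J(1).
\]
Together with \eqref{eq:power}, this proves both assertions.
\end{proof}

\subsection{Applying the bounds to the risks}

\begin{theorem}\label{thm:b}
Let $\pi$ be log-concave with $E\Gamma_t\ge btI$, where $0<b\le1$, and write $J=J(t)$. There is $c>0$, depending only on $b$, such that
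\[
\pi\big\{\theta:R(\delta_B,\theta)\ge(1-cJ/d)R(\hat\theta,\theta)\big\}\le2e^{-cJ}.
\]
\end{theorem}

\begin{proof}
By Lemma \ref{lem:growth}, $J(tv^2)\le J/4$ for $v\le v_0=b^2(180\ell)^{-3/2}$. For larger $v\le1$ we have $J(tv^2)\le J$. Hence $g\ge v_0\sqrt J/2$. Take $c=v_0^2/384$, so that $cJ\le g^2/96$. On the set in question, $D\le(cJ/d)R(\hat\theta,\theta)\le4ctJ\le tg^2/8$. Apply Lemma \ref{lem:gap}.
\end{proof}

\begin{theorem}\label{thm:main}
For every $\kappa\ge1$ there is $c>0$ with the following property. Let $\pi$ be a $\kappa$-regular log-concave prior on $\rr^d$, let $\hat\theta$ be the MLE over any closed set containing its support, and write $J=J(1/n)$. Then
\[
\pi\big\{\theta:R(\delta_B,\theta)\ge(1-cJ/d)R(\hat\theta,\theta)\big\}\le
\begin{cases}3e^{-cJ}&\text{if } ns^2\ge1,\\[2pt] 3e^{-c\sqrt d}&\text{if } ns^2\le1.\end{cases}
\]
\end{theorem}

\begin{proof}
Normalize so that $s=1$ and $E\theta=0$, and put $L=10^6\kappa^4$. If $t\le L$, then \eqref{eq:KO} allows us to apply Theorem \ref{thm:b} with $b=1/(\kappa+L)$. This gives both bounds, since $J\ge d/(1+\kappa)$ for $t\ge1$. We may therefore assume $t>L$. In this range we show that $\delta_B$ stays near the prior mean and that $\hat\theta$ does not.

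Put $a=\kappa\sqrt{d/L}=\sqrt d/(1000\kappa)$, and consider a set $A$ with $\pi(A)=e^{-k}$ and
\begin{equation}\label{eq:ksmall}
\sqrt{2L}\,(k+2)\le a .
\end{equation}

\emph{The Bayes estimator.} Under a Poincar\'e inequality with constant $P$, every $1$-Lipschitz $f$ satisfies $E\cosh((f-Ef)/\sqrt P)\le3$; see \citet[Section 3.1]{Ledoux}. The law of $X_L$ has Poincar\'e constant at most $\kappa+L\le2L$. The map $m_L$ is $1$-Lipschitz, and $E|m_L(X_L)|\le a$ by \eqref{eq:KO}. Hence
\[
E\cosh\big((|m_L(X_L)|-a)_+/\sqrt{2L}\big)\le3 .
\]
By Jensen's inequality the same holds for $\delta_B=E(m_L(X_L)\mid X_t)$. Under $E_A$ these expectations are at most $3e^k$. Since $v\mapsto\cosh\sqrt v$ is convex and $\log6<2$, we obtain
\[
\|m_L(X_L)\|_A,\ \|\delta_B\|_A\ \le\ a+\sqrt{2L}\,(k+2)\le2a .
\]
In the same way, $\|\theta\|_A\le\sqrt{\kappa d}+\sqrt\kappa\,(k+2)\le2\sqrt{\kappa d}$. It follows that $E_AR(\delta_B,\theta)\le5\kappa d$. Also, by Lemma \ref{lem:cond}(ii) with $r=L$,
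\[
\|\xi\|_A\le\sqrt{L(4k+2)}+\|m_L(X_L)-\delta_B\|_A\le5a .
\]

\emph{The MLE.} Since $E\theta=0$, the map $F$ of \eqref{eq:F} is an average of posterior means, and so takes values in $\Theta$. It satisfies $EF(Z)=0$ and $0\le\nabla F\le I$. Integration by parts, \eqref{eq:KO} and the Gaussian Poincar\'e inequality give
\[
E\ip Z{F(Z)}=\tr E\Gamma_1\ge\frac d{2\kappa},\qquad E|F(Z)|^2\le\tr E\Gamma_1 .
\]
Write $X=\theta+\sqrt tZ$. As $\hat\theta$ maximizes $\ip Xy-|y|^2/2$ over $y\in\Theta$, and $Z$ is independent of $\theta$,
\[
E_A\ip X{\hat\theta}\ge E_A\big[\ip X{F(Z)}-\tfrac12|F(Z)|^2\big]\ge(\sqrt t-\tfrac12)\tr E\Gamma_1\ge\frac{\sqrt t\,d}{4\kappa}.
\]
But $\|X\|_A^2=td+\|\theta\|_A^2\le2td$. Hence $\|\hat\theta\|_A\ge\sqrt d/(4\sqrt2\kappa)\ge176a$, and $\|w\|_A\ge174a$.

\emph{Conclusion.} By \eqref{eq:basic}, $E_AD\ge10^4a^2=d/(100\kappa^2)$. Now let
\[
A=\{\theta:D(\theta)\le R(\delta_B,\theta)/(1000\kappa^3)\}.
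\]
If this set satisfied \eqref{eq:ksmall}, we would also have $E_AD\le d/(200\kappa^2)$, a contradiction. Thus $\pi(A)\le e^{2-c'\sqrt d}$ with $c'=c'(\kappa)>0$, and so $\pi(A)\le\pi(A)^{1/2}\le3e^{-c'\sqrt d/2}$. Outside $A$ we have $R(\delta_B,\theta)<(1-c)R(\hat\theta,\theta)$ for $c\le1/(2000\kappa^3)$. Since $J\le d$, the theorem follows.
\end{proof}

\section{The proportion of a convex body favoring the MLE}\label{sec:volume}

In this section $\pi$ is uniform on a convex body $K$, and $\Theta=K$. We rescale so that $t=1$, and then $\rho=\surf(K)/\vol(K)$. Write $\nu$ for the outer unit normal, $\sigma$ for surface measure, and $\tau(\theta)=\dist(\theta,\partial K)$.

We need two standard geometric facts; see \citet{Schneider} for background. Put
\[
\|z\|_*=\frac1{2\vol(K)}\int_{\partial K}|\ip z\nu|\,d\sigma .
\]
By Cauchy's formula, $\|z\|_*\vol(K)$ is $|z|$ times the area of the projection of $K$ along $z$. Integration over the chords parallel to $z$ shows that
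\begin{equation}\label{eq:chord}
1-e^{-\Psi_0(z)}=\pi\{\theta:\theta+z\notin K\}\le\|z\|_* ,
\end{equation}
with equality to first order as $z\to0$ along a ray. Since $\Psi_0$ is convex, it follows that $\Psi_0(z)\ge\|z\|_*$. Taking $z=\lambda Z$ in \eqref{eq:chord} gives, for $\lambda>0$,
\begin{equation}\label{eq:exit}
\int P(\theta+\lambda Z\notin K)\,\pi(d\theta)\le\frac{\lambda\rho}{\sqrt{2\pi}}.
\end{equation}
Second, $\tau$ is concave on $K$, so $v\mapsto\pi\{\tau\ge v\}$ is log-concave. Its right derivative at $0$ is $-\rho$. Hence
\begin{equation}\label{eq:layer}
\pi\{\tau<v\}\ge1-e^{-\rho v}\qquad(v\ge0).
\end{equation}

\subsection{Points far from the boundary}

Let $f(x)=\int_K\gamma_1(y-x)\,dy\le1$. We use the risk identity behind the theorem of \citet{Hartigan}:
\begin{equation}\label{eq:Hartigan}
d-R(\delta_B,\theta)=E_\theta\Big[\frac1{f(X)}\int_{\partial K}\ip{y-\theta}{\nu(y)}\,\gamma_1(y-X)\,d\sigma(y)\Big].
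\end{equation}
To verify it, note that Stein's identity gives
\[
R(\delta_B,\theta)=E_\theta\big[\tr\Gamma_1(X)+\ip{\delta_B-\theta}{\delta_B-X}\big].
\]
The expression in brackets is the mean of $\ip{y-\theta}{y-X}$ when $y$ has the posterior law. Now apply the divergence theorem to $(y-\theta)\gamma_1(y-X)$ on $K$.

\begin{lemma}\label{lem:deep}
If $\theta\in K$ and $P(\theta+\sqrt2Z\in K)\ge\Phi(2)$, then $D(\theta)>0$.
\end{lemma}

\begin{proof}
Let $K'=(K-\theta)/\sqrt2$ have standard normal measure $\Phi(a)$, so that $a\ge2$. Comparison with a supporting half-space gives $\tau(\theta)\ge\sqrt2a$. By the Gaussian isoperimetric inequality \citep{Ledoux}, $\int_{\partial K'}\gamma_1\,d\sigma\ge\varphi(a)$, and $\dist(Z,K')$ is stochastically smaller than $(G-a)_+$. Since $f\le1$ and $\ip{y-\theta}{\nu(y)}\ge\tau(\theta)$, identity \eqref{eq:Hartigan} yields
\[
d-R(\delta_B,\theta)\ge\tau(\theta)\int_{\partial K}\gamma_2(y-\theta)\,d\sigma(y)=\frac{\tau(\theta)}{\sqrt2}\int_{\partial K'}\gamma_1\,d\sigma\ge a\varphi(a).
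\]

The function $U=\frac12\dist(\cdot,K)^2$ is convex and nonnegative, and $\hat\theta=X-\nabla U(X)$. Hence
\begin{align*}
d-R(\hat\theta,\theta)&\le2E\ip Z{\nabla U(\theta+Z)}\le\frac{2EU(\theta+\sqrt2Z)}{\sqrt2-1}\le\frac{2E(G-a)_+^2}{\sqrt2-1}\\
&\le\frac{2\varphi(a)}{\sqrt2-1}\int_0^\infty v^2e^{-av}\,dv<\frac{10\varphi(a)}{a^3}.
\end{align*}
For $a\ge2$ this is less than $a\varphi(a)$.
\end{proof}

\subsection{Points near the boundary}

At the endpoint of a half-line, the MLE has risk $1/2$ and the generalized Bayes estimator has risk $1$. We show that when $\rho$ is small this comparison persists on much of the boundary layer of $K$, uniformly in the dimension.

\begin{lemma}\label{lem:near}
There is a universal $c_1>0$ such that $\pi\{D\le-1/4\}\ge c_1\rho$ whenever $\rho\le c_1$.
\end{lemma}

\begin{proof}
For $\theta$ in the interior of $K$, let $K^*\supset K$ be the supporting half-space at a boundary point nearest to $\theta$. Put $\Delta_\lambda(\theta)=P(\theta+\lambda Z\in K^*\setminus K)$. We have $P(\theta+\lambda Z\notin K^*)=P(\lambda G>\tau(\theta))$. So \eqref{eq:exit} and \eqref{eq:layer} give
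\[
\int\Delta_\lambda\,d\pi\le\lambda\rho\,EG_+-E(1-e^{-\lambda\rho G_+})\le\lambda^2\rho^2/4 .
\]
Let $A_\varepsilon$ be the set on which $\tau$, $\Delta_{\sqrt2}$ and $\Delta_{\sqrt{2.21}}$ are all at most $\varepsilon$. By Markov's inequality,
\[
\pi(A_\varepsilon)\ge1-e^{-\varepsilon\rho}-2\rho^2/\varepsilon .
\]
This is at least $\varepsilon\rho/2$ when $\rho$ is small in terms of $\varepsilon$. It remains to prove that $D\le-1/4$ on $A_\varepsilon$ for some universal $\varepsilon\le1/4$. Below, $o(1)$ refers to $\varepsilon\to0$, uniformly in $d$, $K$ and $\theta\in A_\varepsilon$.

Let $f^*=1_{K^*}*\gamma_1$, $W=-\log f$ and $W^*=-\log f^*$, so that $0\le W^*\le W$. The law $N(x,I)$ conditioned on $K^*$ has mean $x-\nabla W^*(x)$. By the argument in (a), it satisfies the bound \eqref{eq:subg} with $1$ in place of $t-r$. Under this law $K$ has probability $e^{-(W-W^*)(x)}$, and conditioning on $K$ moves the mean to $x-\nabla W(x)$. The entropy inequality gives the first of the bounds
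\begin{equation}\label{eq:gradW}
|\nabla W-\nabla W^*|^2\le2(W-W^*),\qquad|\nabla W|^2\le2W .
\end{equation}
The second is obtained with $\rr^d$ in place of $K^*$.

Let $\lambda\in\{1,1.1\}$, and evaluate all functions at $\theta+\lambda Z$. Then $E(f^*-f)=\Delta_{\sqrt{1+\lambda^2}}\le\varepsilon$ and $Ef^*\ge1/2$, so $P(f\ge1/8)\ge1/8$. By \eqref{eq:gradW}, $\sqrt{2W}$ is $1$-Lipschitz. Gaussian concentration therefore gives $EW^2\le C$ for a universal $C$. Since $W-W^*\le\min\{W,(f^*-f)e^W\}$,
\begin{equation}\label{eq:close}
E(W-W^*)(\theta+\lambda Z)\le\inf_{M>0}\,(e^M\varepsilon+C/M)=o(1).
\end{equation}

Now let $X=\theta+Z$. The function $W$ is convex, while $W^*$ depends on one coordinate and has second derivative at most $1$. Using \eqref{eq:close}, we find
\begin{align*}
E\ip Z{\nabla W(X)}&\le10\,E[W(\theta+1.1Z)-W(X)]\\
&\le10\,E[W^*(\theta+1.1Z)-W^*(X)]+o(1)\le E\ip Z{\nabla W^*(X)}+\tfrac1{20}+o(1).
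\end{align*}
Also $E|\nabla W(X)|^2=E|\nabla W^*(X)|^2+o(1)$, by \eqref{eq:gradW} and \eqref{eq:close}. Since $\delta_B=X-\nabla W(X)$,
\[
d-R(\delta_B,\theta)\le E\big[2\ip Z{\nabla W^*(X)}-|\nabla W^*(X)|^2\big]+\tfrac1{10}+o(1).
\]
The expectation on the right is the quantity \eqref{eq:Hartigan} for a half-line. It equals $\tau E[(\varphi/\Phi)(\tau+G)]=o(1)$. On the other hand, $|X-\theta|^2\ge|X-\hat\theta|^2+|\hat\theta-\theta|^2$ by convexity of $K$, so
\[
d-R(\hat\theta,\theta)\ge E\dist(X,K^*)^2=E(G-\tau)_+^2=\tfrac12+o(1).
\]
Thus $D(\theta)\le-2/5+o(1)$, as required.
\end{proof}

\subsection{The critical window}

\begin{theorem}\label{thm:window}
Let $K\subset\rr^d$ be a convex body, let $n>0$, and define $\alpha$ and $\rho$ by \eqref{eq:alpha}.
\begin{enumerate}
\item[(i)] We have $\alpha\le25\rho$. If $\rho\le c_1$, then $\alpha\ge c_1\rho$, where $c_1>0$ is universal.
\item[(ii)] Suppose that the uniform distribution on $K$ is $\kappa$-regular. Then $\alpha\le3e^{-c\rho}$ if $ns^2\ge1$, and $\alpha\le3e^{-c\sqrt d}$ if $ns^2\le1$, where $c>0$ depends only on $\kappa$.
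\end{enumerate}
\end{theorem}

\begin{proof}
(i) Lemma \ref{lem:deep}, \eqref{eq:exit} and Markov's inequality give $\alpha\le\rho/[\sqrt\pi\,(1-\Phi(2))]\le25\rho$. The lower bound is Lemma \ref{lem:near}.

(ii) By Theorem \ref{thm:main}, it suffices to show that $J\ge c(\kappa)\rho$ when $ns^2\ge1$. In that case \eqref{eq:KO} gives $E\Gamma_1\ge bI$ with $b=1/(\kappa+1)$. Let $\zeta$ be as in Lemma \ref{lem:replica}, and let $e$ be a unit vector. Then $E\ip\zeta e^2\ge2b$. Also $E\ip\zeta e^4\le48$, since $\zeta$ is the difference of the standard normal vectors $X-\theta$ and $X-\theta'$. H\"older's inequality gives $E|\ip\zeta e|\ge(2b)^{3/2}/\sqrt{48}$. By Lemmas \ref{lem:growth} and \ref{lem:replica},
\[
\ell J\ge H(1)\ge E\Psi_0(\zeta)\ge E\|\zeta\|_*\ge b^{3/2}\rho/5 .\qedhere
\]
\end{proof}

\begin{example}
The exponential dependence on $\rho$ in (ii) cannot be improved. Let $K=[0,a]^d$ and $t=1$, so that $\rho=2d/a$. Suppose that $1\le\rho\le cd$. In this example $c,c',C,C'$ are positive universal constants, with $c$ small.

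Both estimators act coordinatewise, so $D(\theta)=\sum_iD_1(\theta_i)$. By Lemma \ref{lem:near} in dimension one, $D_1\le-1/4$ on a set $T$ of probability $p=c'\rho/d\le1/2$. Everywhere, $D_1$ is at most the nonnegative function \eqref{eq:Hartigan} for the interval, whose prior mean is $E(X_1-\delta_{B,1})^2$, the subscript denoting the first coordinate. The posterior mean on $[0,a]$ lies between those on $(-\infty,a]$ and $[0,\infty)$. So this prior mean is at most $(2/a)\int\varphi^2/\Phi=C\rho/d$.

Condition on which coordinates lie in $T$. By Markov's inequality, the other coordinates contribute at most $4C\rho$ to $D$ with probability at least $1/2$. Hence, with $j=\lceil16C\rho\rceil\le d$,
\[
\alpha\ge\tfrac12\binom djp^j(1-p)^{d-j}\ge\tfrac12(dp/j)^j(1-p)^d\ge e^{-C'\rho}.
\]
\end{example}

\begin{example}
Some condition on the shape of $K$ is needed in (ii). Let $K=[0,a]\times[0,\varepsilon]^{d-1}$ and $t=1$, with $a=2/c_1$ and $d\varepsilon^2\le1/4$. Then $D(\theta)\le D_1(\theta_1)+1/4$, so $\alpha\ge c_1^2$ by Lemma \ref{lem:near}. Yet both $d$ and $\rho$ may be arbitrarily large.
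\end{example}

\section{An implication for nonparametric estimation}\label{sec:nonpar}

In a wavelet basis, the white noise model takes the form $X^{(j)}=\theta^{(j)}+n^{-1/2}Z^{(j)}$ for $j\ge0$, where $\theta^{(j)}\in\rr^{2^j}$ and the $Z^{(j)}$ are independent standard normal vectors. Give the blocks independent $\kappa$-regular log-concave priors $\pi_j$. Suppose that their smallest standard deviations $s_j$ satisfy
\begin{equation}\label{eq:sj}
M^{-1}\le2^{j(\beta+1/2)}s_j\le M
\end{equation}
for some $\beta>0$ and $M\ge1$. Let $\Theta_j$ be any closed set containing the support of $\pi_j$. The MLE over $\prod_j\Theta_j$ and the posterior mean are both computed block by block, and the loss is the sum of the squared errors.

For instance, the Besov body $B^\beta_{p,\infty}$, with $1\le p\le\infty$, is the product of the balls $\|\theta^{(j)}\|_p\le2^{-j(\beta+1/2-1/p)}$. The uniform distributions on these balls are isotropic and satisfy \eqref{eq:sj}.

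\begin{theorem}
Under these assumptions there is $c>0$, depending only on $\kappa$, $\beta$ and $M$, such that for prior-almost every $\theta$,
\[
R(\delta_B,\theta)\le(1-c)R(\hat\theta,\theta)\quad\text{for all sufficiently large integers } n.
\]
\end{theorem}

\begin{proof}
For $n\ge2$, let $j_n$ be the least $j$ with $2^{j(2\beta+1)}\ge M^2n$, and put $N=2^{j_n}\ge n^{1/(2\beta+1)}$.

For $j\ge j_n$ we have $ns_j^2\le1$. By Theorem \ref{thm:main} and \eqref{eq:Jlower}, the asserted inequality holds for the risks in block $j$, outside a set of probability at most $3\exp(-c2^{j/2})$.

Treat the blocks with $j<j_n$ as one vector of dimension $N-1$. Each has $ns_j^2\ge M^{-4}$. By \eqref{eq:KO} and independence, the hypothesis of Theorem \ref{thm:b} holds with $b=1/(\kappa+M^4)$. The quantity $J$ is additive over blocks, and the last of these blocks has $ns_j^2\le2^{2\beta+1}$. So \eqref{eq:Jlower} gives $J\ge N/(2+\kappa2^{2\beta+2})$. The inequality therefore holds for this vector outside a set of probability at most $2e^{-cN}$, after decreasing $c$.

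Adding the risks proves the inequality outside a set of probability at most $2e^{-cN}+3\sum_{j\ge j_n}\exp(-c2^{j/2})$. These bounds are summable in $n$, and the Borel--Cantelli lemma completes the proof.
\end{proof}

\section{Final remarks}\label{sec:final}

A Bayes estimator has the smaller average risk by definition. That does not say whether its advantage is spread over the parameter space, or how large it is. Theorem \ref{thm:main} gives bounds on both for well-conditioned log-concave priors in the normal model. Theorem \ref{thm:window} also accounts for the exceptional sample sizes. When $n$ is much larger than $n_*$, most parameters lie many standard errors from the boundary, and there the Bayes estimator gains more from the constraint than the MLE does. When $n$ is of the order of $n_*$, a fixed proportion lie very near an essentially flat piece of boundary, where the MLE is better. When $n$ is much smaller than $n_*$, the two estimators are far apart compared with the posterior spread in any one direction, and the Bayes estimator is again better.

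The constants are free of the dimension but very small, and we have not tried to optimize them. We have not determined $\alpha$ throughout the window, and we do not claim that the exponent $\sqrt d$ is optimal. The proofs use normal errors in an essential way, so they do not contain the multinomial calculations of \citet{BO}. The corresponding comparison for multinomial probabilities restricted to a convex subset of the simplex is not settled here.

\end{document}
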